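\documentclass[letterpaper,10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,mathrsfs}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}

\begin{document}

\title{A short convergence proof for the multi-step error bounds\\
of stable linear time invariant systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This report gives a short, self-contained proof of the theorem of Lauricella and
Fagiano on multi-step error bounds \cite[Theorem 1]{LF18}. It assumes stability,
bounded signals, asymptotically dense data, and a parameter set that contains the
truncated impulse response. The original hypotheses of observability,
reachability and sufficient model order are not needed. The second claim of the
theorem is proved whenever the optimal bound is nonnegative; it is false otherwise.
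\end{abstract}

\section{Problem formulation}
\label{s:problem}

We work in the setting of \cite{LF18}. The data come from the single-input,
single-output system
\begin{equation}
\label{eq:sys}
x(k+1)=Ax(k)+Bu(k),\qquad z(k)=Cx(k),\qquad y(k)=z(k)+d(k),
\end{equation}
with state $x(k)\in\mathbb{R}^n$, measured output $y(k)$ and disturbance $d(k)$.
The system is asymptotically stable, that is, $A^p\to0$ as $p\to\infty$.

\begin{assumption}[Bounded signals]
\label{as:bounds}
At all times $|d(k)|\le\bar d_0$, and $u(k)$ lies in a fixed compact set
$\mathbb{U}\subset\mathbb{R}$.
\end{assumption}

Fix a model order $o\ge1$. For a horizon $p\ge1$, a vector
$\theta\in\mathbb{R}^{2o+p-1}$ predicts the output at time $k+p$ by
$\varphi_p(k)^T\theta$, where
\[
\varphi_p(k)\doteq
[\,y(k),\ldots,y(k-o+1),\;u(k+p-1),\ldots,u(k-o+1)\,]^T .
\]
From now on the signals are those of the identification experiment. Stability and
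the bound on the input give $\bar x\doteq\sup_{k\ge1}\|x(k)\|_2<\infty$. Writing
pairs for stacked column vectors, the first $N$ samples form the set
\[
\tilde{\mathscr{V}}_p^N\doteq
\{(\varphi_p(k),\,y(k+p)):k=1,\ldots,N\}\subset\mathbb{R}^{2o+p}.
\]
As in \cite{LF18}, $\mathscr{V}_p\subset\mathbb{R}^{2o+p}$ is the compact set of
the regressor-output pairs that can occur along the trajectories of interest,
under every admissible disturbance. Apart from compactness, we use only one
consequence of this definition. Since $d(k+p)$ does not enter $\varphi_p(k)$,
\begin{equation}
\label{eq:V}
(\varphi_p(k),\,z(k+p)+\delta)\in\mathscr{V}_p
\qquad\text{for all }k\ge1,\ |\delta|\le\bar d_0 .
\end{equation}
In particular, $\tilde{\mathscr{V}}_p^N\subset\mathscr{V}_p$.

\begin{assumption}[Dense data]
\label{as:dense}
For each $p$ and each $\beta>0$ there is a finite $N$ such that every point of
$\mathscr{V}_p$ is within Euclidean distance $\beta$ of $\tilde{\mathscr{V}}_p^N$.
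\end{assumption}

These two assumptions are Assumptions 1 and 3 of \cite{LF18}. The worst-case
residual of a predictor, and its sampled version, are
\[
J_p(\theta)\doteq\max_{(\varphi,y)\in\mathscr{V}_p}|y-\varphi^T\theta|,
\qquad
\tilde J_p^N(\theta)\doteq
\max_{(\varphi,y)\in\tilde{\mathscr{V}}_p^N}|y-\varphi^T\theta| .
\]
Let $\bar d\ge0$ be a guess of $\bar d_0$, and let
$\Omega_p\subseteq\mathbb{R}^{2o+p-1}$ be a nonempty parameter set. The optimal
error bound and its estimate are
\begin{equation}
\label{eq:lambda}
\lambda_p\doteq\inf_{\theta\in\Omega_p}J_p(\theta)-\bar d,
\qquad
\underline{\lambda}_p\doteq
\max\Big\{0,\ \inf_{\theta\in\Omega_p}\tilde J_p^N(\theta)-\bar d\Big\}.
\end{equation}
When $\Omega_p$ is a box or the whole space, $\underline{\lambda}_p$ is the value
of the linear program (LP) that minimizes $\lambda\ge0$ subject to
$\theta\in\Omega_p$ and $|y-\varphi^T\theta|\le\lambda+\bar d$ at all $N$ samples.

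\begin{problem}
\label{p:main}
Without solving the minimax problems in \eqref{eq:lambda}, determine:
\begin{itemize}
\item[a)] the limit of $\lambda_p$ as the horizon $p$ grows;
\item[b)] the limit of $\underline{\lambda}_p$ as $N$ grows, for fixed $p$.
\end{itemize}
\end{problem}

\section{Multi-step Set Membership error bounds}
\label{s:bounds}

\subsection{Preliminary results}
\label{ss:prelim}

The LP estimate, and the statement that it converges from below, are due to
Terzi, Fagiano, Farina and Scattolini \cite{TFFS18}; see \cite{TFFS19} for a
version with process disturbances. Lauricella and Fagiano
\cite[Theorem 1]{LF18} added the limit $\lambda_p\to\bar d_0-\bar d$, which they
use to estimate $\bar d_0$, and later treated multivariable systems \cite{LF20}.
All four works assume $o\ge n$. Our comparison is with the proofs in
\cite{LF18,TFFS18}; we have not examined the appendices of \cite{TFFS19,LF20}.

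For point a) of Problem \ref{p:main}, the proof in \cite{LF18} starts from the
autoregressive form of the system. If \eqref{eq:sys} is observable and $o\ge n$,
then
\begin{equation}
\label{eq:arx}
z(k+p)=\psi_p(k)^T\theta_p^0 ,
\end{equation}
where $\psi_p(k)$ is $\varphi_p(k)$ with $z$ in place of $y$, and $\theta_p^0$ is
the true parameter vector of order $n$, padded with zeros. Let $\theta_{p,z}^0$
collect its $n$ output coefficients. That proof separates the two signs of the
residual, selects a worst-case pair in $\mathscr{V}_p$, and optimizes $\theta$ at
this pair, to reach the formula
\begin{equation}
\label{eq:old}
\lambda_p=\bar d_0\|\theta_{p,z}^0\|_1+\bar d_0-\bar d .
\end{equation}
It then invokes the decay of $\theta_{p,z}^0$. For point b), both \cite{LF18} and
\cite{TFFS18} again replace $\mathscr{V}_p$ by one worst-case pair, and compare
that pair with its nearest sample.

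The reduction to one pair is not valid in general, because the worst pair depends
on $\theta$. Indeed, \eqref{eq:old} can fail, as Section \ref{s:example} shows.
The proof below uses neither this reduction nor the autoregressive form.

\subsection{A short proof of convergence}
\label{ss:main}

The idea for point a) is to test a predictor that ignores the measured outputs.
Its parameters are the truncated impulse response,
\[
\theta_p^F\doteq
[\,\underbrace{0,\ldots,0}_{o},\;CB,\;CAB,\;\ldots,\;CA^{p-1}B,\;
\underbrace{0,\ldots,0}_{o-1}\,]^T .
\]

\begin{assumption}[Large parameter set]
\label{as:omega}
$\theta_p^F\in\Omega_p$ for all sufficiently large $p$.
\end{assumption}

This holds for the whole space, and for every box centered at the origin with
half-width at least $\sup_{j\ge0}|CA^jB|$, a finite number independent of $p$.

\begin{theorem}
\label{th:main}
Let \eqref{eq:sys} be asymptotically stable, let Assumptions \ref{as:bounds} and
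\ref{as:dense} hold, and let $o\ge1$ be arbitrary.
\begin{enumerate}
\item Under Assumption \ref{as:omega}, $\lambda_p\to\bar d_0-\bar d$ as
$p\to\infty$.
\item For all $p$ and $N$, $\underline{\lambda}_p\le\max\{0,\lambda_p\}$. Thus
$\underline{\lambda}_p\le\lambda_p$ whenever $\lambda_p\ge0$, and in particular
whenever $\bar d\le\bar d_0$.
\item For all $p$ and $\eta>0$, there is a finite $N$ such that
$\underline{\lambda}_p\ge\lambda_p-\eta$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Given in the Appendix.
\end{IEEEproof}

Testing $\theta_p^0$ instead of $\theta_p^F$ recovers the decay estimate of
\cite[Corollary 1]{LF18}, with \eqref{eq:old} corrected to an inequality.

\begin{corollary}
\label{co:decay}
Let \eqref{eq:sys} be asymptotically stable and observable, let Assumptions
\ref{as:bounds} and \ref{as:dense} hold, and let $o\ge n$. There are $L_z>0$ and
$\rho\in(0,1)$ with $\|\theta_{p,z}^0\|_\infty\le L_z\rho^{p+1}$ for all $p$. For
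any such constants, and any $p$ with $\theta_p^0\in\Omega_p$,
\[
0\le\lambda_p-(\bar d_0-\bar d)\le\bar d_0\|\theta_{p,z}^0\|_1
\le n\,\bar d_0L_z\rho^{p+1}.
\]
In particular, claim 1) also holds in this case if Assumption \ref{as:omega} is
stated with $\theta_p^0$ in place of $\theta_p^F$.
\end{corollary}
\begin{IEEEproof}
Given in the Appendix.
\end{IEEEproof}

\begin{remark}[On the sign of $\lambda_p$]
In \cite{LF18}, claim 2) reads $\underline{\lambda}_p\le\lambda_p$ with no sign
condition. The LP forces $\underline{\lambda}_p\ge0$, so this is false when
$\lambda_p<0$. By claim 1), that happens for all large $p$ if $\bar d>\bar d_0$.
Theorem \ref{th:main} gives the original inequality in every case in which it is
true. Since $\underline{\lambda}_p$ is nondecreasing in $N$, claims 2) and 3) say
that it converges from below to $\max\{0,\lambda_p\}$.
\end{remark}

\begin{remark}[On the parameter set]
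In \cite{LF18} the LP is written over the whole space, while $\lambda_p$ is
defined over a very large compact set whose only role is to stand in for that
space. This is our case $\Omega_p=\mathbb{R}^{2o+p-1}$, in which Assumption
\ref{as:omega} is automatic. If the compact set did raise $\lambda_p$ to a larger,
positive value, claim 3) would be false for the unconstrained LP, by claim 2)
applied to the whole space. In \cite{TFFS19,LF20} the same compact set appears in
both problems, and Theorem \ref{th:main} covers this convention too. Claim 1) does
need some size condition: by \eqref{eq:V}, $J_p(0)\ge\bar d_0+|z(p+1)|$, so it
fails for $\Omega_p=\{0\}$ whenever $z(k)\not\to0$.
\end{remark}

\begin{remark}[On the origin of the arguments]
The three tools in the proof are classical. The two-point lower bound is the usual
radius-of-information argument \cite{TW80}. Truncating the impulse response is
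standard in robust identification and control; see for instance
\cite[Section 2.2]{Parsi}. The norm comparison in claim 3) is the discretization
argument of linear Chebyshev approximation \cite[Chapter 3]{Cheney}; see also
\cite{RC66}. Our contribution is to observe that they give the whole theorem
directly from \eqref{eq:sys}. Each is proved in full in the Appendix.
\end{remark}

\section{An example}
\label{s:example}

We show that \eqref{eq:old} can fail under all the hypotheses of \cite{LF18}. Take
the first order system $z(k+1)=az(k)+u(k)$ with $0<a<1$ and $\mathbb{U}=[-1,1]$.
Let $o=2$ and $\bar d=\bar d_0>0$, and let $\Omega_p$ contain $[-1,1]^{p+3}$. Let
$\mathscr{V}_p$ be generated by all admissible trajectories that are bounded on
$\mathbb{Z}$. Independent, uniformly distributed inputs and disturbances satisfy
Assumption \ref{as:dense} almost surely, because they come arbitrarily close to
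every finite admissible pattern and the state forgets its past exponentially.

Here $\theta_{p,z}^0=a^p$, so \eqref{eq:old} asserts $\lambda_p=\bar d_0a^p$.
However, one can also predict from the older output $y(k-1)$. The vector
$\theta=[\,0,\,a^{p+1},\,1,\,a,\ldots,a^p\,]^T$ has residual
\[
y(k+p)-\varphi_p(k)^T\theta=d(k+p)-a^{p+1}d(k-1)
\]
on every trajectory. Hence $\lambda_p\le\bar d_0a^{p+1}<\bar d_0a^p$ for every $p$.

\section{Conclusions}
\label{s:conclusions}

Under Assumptions \ref{as:bounds}--\ref{as:omega}, the optimal error bound of a
stable system converges in $p$ because no predictor can beat the disturbance
bound, while the truncated impulse response attains it in the limit. The estimate
converges in $N$ because dense samples recover the worst-case residual up to a
factor close to one, uniformly in the parameters. Neither argument involves the
model order. In particular, for $\bar d=\bar d_0$ we have $\lambda_p\to0$ even if
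$o<n$, contrary to \cite[Remark 3]{LF18}. This limit therefore cannot reveal the
system order. We make no claim about order selection at finite horizons.

\section*{Appendix}

\subsection*{Proof of Theorem \ref{th:main}}

\subsubsection*{Proof of claim 1)}
For any $\theta$, the residuals at the two points \eqref{eq:V} with $k=1$ and
$\delta=\pm\bar d_0$ differ by $2\bar d_0$. Hence
\begin{equation}
\label{eq:floor}
J_p(\theta)\ge\bar d_0 .
\end{equation}
For $\theta_p^F$, iterating \eqref{eq:sys} gives
\[
|y(k+p)-\varphi_p(k)^T\theta_p^F|=|CA^px(k)+d(k+p)|
\le\bar d_0+\bar x\,\|CA^p\|_2 .
\]
The samples are dense in $\mathscr{V}_p$, so $J_p(\theta_p^F)$ obeys the same
bound. Thus, for all large $p$,
\[
\bar d_0\le\lambda_p+\bar d\le\bar d_0+\bar x\,\|CA^p\|_2 ,
\]
and the claim follows from $A^p\to0$.

\subsubsection*{Proof of claim 2)}
Since $\tilde{\mathscr{V}}_p^N\subset\mathscr{V}_p$, we have
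$\tilde J_p^N\le J_p$, so $\underline{\lambda}_p\le\max\{0,\lambda_p\}$. If
$\bar d\le\bar d_0$, then $\lambda_p\ge0$ by \eqref{eq:floor}.

\subsubsection*{Proof of claim 3)}
On the linear span $E$ of $\mathscr{V}_p$, the map
$w\mapsto\max_{v\in\mathscr{V}_p}|v^Tw|$ is a norm. As $E$ is finite dimensional,
there is $\kappa>0$ with $\|w\|_2\le\kappa\max_{v\in\mathscr{V}_p}|v^Tw|$ on $E$.
Take $0<\beta<1/\kappa$, and take $N$ from Assumption \ref{as:dense}.

Given $\theta$, let $w$ be the orthogonal projection of $(-\theta,1)$ onto $E$.
The residual at $v\in\mathscr{V}_p$ is $v^Tw$. Moving from a worst-case $v$ to its
nearest sample changes the residual by at most
$\beta\|w\|_2\le\beta\kappa J_p(\theta)$. Therefore
\[
\tilde J_p^N(\theta)\ge(1-\kappa\beta)\,J_p(\theta)\qquad\text{for every }\theta .
\]
Taking infima over $\Omega_p$ gives
$\underline{\lambda}_p\ge\lambda_p-\kappa\beta(\lambda_p+\bar d)$, which is at
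least $\lambda_p-\eta$ when $\beta$ is small enough. \hfill$\blacksquare$

\subsection*{Proof of Corollary \ref{co:decay}}

Let $\mathcal{O}$ be the matrix with rows $CA^{n-1},\ldots,CA,C$, which is
invertible by observability. Up to terms linear in the inputs of the regressor,
$[z(k),\ldots,z(k-n+1)]^T$ equals $\mathcal{O}x(k-n+1)$, and $z(k+p)$ equals
$CA^{p+n-1}x(k-n+1)$. This gives \eqref{eq:arx} with
$(\theta_{p,z}^0)^T=CA^{p+n-1}\mathcal{O}^{-1}$. So a suitable $L_z$ exists for
every $\rho$ strictly between the spectral radius of $A$ and $1$.

By \eqref{eq:arx}, the residual of $\theta_p^0$ at the $k$-th sample is
\[
d(k+p)-[d(k),\ldots,d(k-n+1)]\,\theta_{p,z}^0 .
\]
By density, $J_p(\theta_p^0)\le\bar d_0+\bar d_0\|\theta_{p,z}^0\|_1$. Together
with \eqref{eq:floor} and $\|\theta_{p,z}^0\|_1\le n\|\theta_{p,z}^0\|_\infty$,
this proves the stated inequalities. \hfill$\blacksquare$

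\end{document}
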